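# The Limits of Local Sensitivity Sampling for Losses with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

To approximate a sum of nonnegative losses on a ball in $\mathbb R^d$, Raj, Musco and Mackey proposed sampling the losses by their *local sensitivities*. They bound these scores by the leverage scores of a quadratic model plus cubic correction terms, whose total size we denote by $\kappa$. We study how far this bound can be improved or extended when each loss has a Lipschitz Hessian and depends on $k$ linear forms.

If $k=1$ or the problem is convex, the total local sensitivity is $O(d+\kappa)$, and $\tilde O((d+k\kappa)/\epsilon^2)$ samples give a $1\pm\epsilon$ approximation on the ball. For $k=1$ this removes the VC dimension factor from the earlier guarantee. In general the bounds become $O(d+\kappa\sqrt d)$ and $\tilde O((d+(k+\sqrt d)\kappa)/\epsilon^2)$.

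We construct examples that match the sensitivity bounds up to constants and the sample sizes up to logarithms. They require that $\kappa$ be at most polynomial in $d$, that $d^{-1/2}\le\epsilon\le c$ for a constant $c$, and, for the $\sqrt d$ terms, that $k$ be at least a constant multiple of $\log d$. Two linear forms already force total local sensitivity $\Omega(\kappa d^{1/2-\delta})$ for any fixed $\delta>0$.

## 1 Introduction

We study sums of the following kind on a closed Euclidean ball $B=B(r,y)\subset\mathbb R^d$ with radius $r$ and center $y$.

**Definition 1 ($k$-Index Finite Sum).** Let
$$F(x)=\sum_{i=1}^n f_i(x)+\gamma(x)+\lambda\|x-y\|^2,$$
where $\lambda\ge0$, $\gamma\ge 0$ is continuous, and $\alpha:=\min_BF>0$. Each $f_i:\mathbb R^d\to[0,\infty)$ satisfies two conditions:

- $f_i(x)=f_i(\Pi_ix)$ for an orthogonal projection $\Pi_i$ of rank at most $k\le d$.
- $\nabla^2f_i$ is $C_i$-Lipschitz in operator norm on $B(5r,y)$.

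The sum is *convex* if $\gamma$ and all $f_i$ are convex. We write
$$\beta=\max(\alpha,\lambda r^2),\qquad \kappa_i=C_ir^3/\beta,\qquad \kappa=\sum_i\kappa_i .$$

The case $k=1$ is the linear prediction setting of Raj, Musco and Mackey [2020], with their factor $1/n$ absorbed into $f_i$. Larger $k$ covers models with several outputs, and $k=d$ imposes no structure. The parameter $\kappa$ measures how far the losses are from quadratic. It puts no upper bound on their Hessians.

### 1.1 Local Approximation via Importance Sampling

**Definition 2 (Local Sensitivities and Coresets).** The *local sensitivity* of loss $i$ is $\sigma_i=\max_{x\in B}f_i(x)/F(x)$, and the *total local sensitivity* is $\mathcal G=\sum_i\sigma_i$. Weights $\omega\in\mathbb R^n$ form an *$\epsilon$-coreset* if
$$\Big|\sum_i(\omega_i-1)f_i(x)\Big|\le\epsilon F(x)\qquad\text{for all }x\in B.$$
The size of the coreset is the number of nonzero weights. *Importance sampling* draws $m$ indices independently from a distribution $p$ and adds $1/(mp_i)$ to $\omega_i$ each time $i$ is drawn.

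### 1.2 Local Sensitivity via a Quadratic Model

Let $\tilde\sigma_i$ be the local sensitivities of the second-order Taylor model at $y$. For $k=1$, Theorem 10 of Raj et al. [2020] states that
$$\sigma_i\le\tilde\sigma_i+\kappa_i/6. \tag{1}$$
Their Theorem 9 bounds $\tilde\sigma_i$ through leverage scores, for a total of $O(d)$ when the auxiliary ratios in that theorem are bounded. The general sensitivity framework then gives a sample size of $\tilde O(\Delta(d+\kappa)/\epsilon^2)$. Here $\Delta$ is a VC dimension, which is of order $d$ for logistic regression.

#### 1.2.1 Three Questions about this Bound

1. **Validity.** The proof of (1) assumes that the Taylor model lies below $F$, and this is a real restriction. On $B=[-1,1]$ take $\gamma=1$, $\lambda=0$ and $f_1=x^2$. Define $f_2$ by $f_2(0)=f_2'(0)=0$ and $f_2''(x)=(\sqrt\kappa-\kappa|x|)_+$. Then $f_2\le1/2$ on $B$, so $\sigma_1\ge2/5$, whereas $\tilde\sigma_1\le2/\sqrt\kappa$ and $\kappa_1=0$. Does $\mathcal G=O(d+\kappa)$ hold without the assumption?

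2. **Sample size.** Quadratics need only $\tilde O(d/\epsilon^2)$ samples. Which part of the product $\Delta(d+\kappa)$ is necessary?

3. **Scope.** The idea of paying $d$ for the quadratic model and $\kappa$ for its error makes sense for any smooth loss. Does it hold beyond linear predictors?

### 1.3 Our Results

The table answers all three questions. The upper bounds hold for every sum in the class and every $\epsilon\in(0,1/2)$.

| Class | Total local sensitivity | Importance sample size |
|---|---|---|
| $k=1$, convex or not | $\Theta(d+\kappa)$ | $\tilde\Theta\big((d+\kappa)/\epsilon^2\big)$ |
| convex, any $k$ | $\Theta(d+\kappa)$ | $\tilde\Theta\big((d+k\kappa)/\epsilon^2\big)$ |
| general, $k\ge K\log d$ | $\Theta(d+\kappa\sqrt d)$ | $\tilde\Theta\big((d+(k+\sqrt d)\kappa)/\epsilon^2\big)$ |

The lower bounds are for the worst case. They assume that $d$ is large, $\kappa\le d^A$ and $d^{-1/2}\le\epsilon\le c$. Their constants, including $c$ and $K$, depend on the fixed exponent $A$. The sample lower bounds hold for every choice of probabilities, and in the first two rows they hold for every coreset, however it is constructed. For $2\le k<K\log d$ the upper bounds in the last row remain valid and are tight up to a factor $d^\delta$, for any fixed $\delta>0$.

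Our main construction is the example behind the last row. A steep loss can vanish on a slightly curved surface, and a bend of size $1/\sqrt d$ lets this surface pass through all but one of many nearly orthogonal points. Neither a one-index loss nor a convex loss can use this effect.

### 1.4 Related Work

Sensitivity sampling is due to Langberg and Schulman [2010] and Feldman and Langberg [2011]. Our closest predecessor is Raj et al. [2020]. For least squares, nearly linear sample size follows from leverage score sampling, and linear-size coresets exist [Batson et al., 2012].

Other ways of avoiding the VC factor need different hypotheses. Jambulapati et al. [2024] obtain nearly linear sparsifiers for one-index losses under a Lipschitz-type condition on $\sqrt{f_i}$ and a lower growth condition. We assume no growth condition. Srebro et al. [2010] give dimension-free rates for nonnegative smooth losses in terms of the size of the second derivative, which $\kappa$ does not control. Alishahi et al. [2026] give optimal dimension-free sampling bounds for regularized classification losses.

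For analytic losses on small balls, Karnin and Liberty [2019] obtain additive coresets of size $O(\sqrt d/\epsilon)$. Dexter et al. [2024] prove an $\tilde\Omega(d/\epsilon^2)$ lower bound for logistic loss on all of $\mathbb R^d$. To our knowledge, the optimal dependence on $\kappa$ and the $\sqrt d$ separation have not appeared before.

Several of our tools are borrowed:

- Splitting a nonnegative function by the size of its second derivative is in the spirit of Fefferman and Phong [1978].
- Chaining on square roots of losses follows Srebro et al. [2010] and Jambulapati et al. [2024].
- Lemma 7 is a square-root variant of the compression of quantum states by successive corrections [Aaronson, 2005; Aaronson et al., 2018].
- Our convex examples use the packing idea of Feldman [2016], and our nearly orthogonal vectors come from DeVore [2007].

### 1.5 Road Map

Section 2 bounds the total local sensitivity, and Section 3 turns this into a sampling guarantee. Section 4 gives the nonconvex examples and Section 5 the convex ones. The proofs are in Appendices A–D. The letters $c$ and $K$ denote positive constants that may change between occurrences, and $\|w\|_M^2=w^TMw$.

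## 2 Local Sensitivity via Stiff Directions

In this section and the next we rescale so that $y=0$, $r=1$ and $\beta=1$. Then $C_i=\kappa_i$ and $\alpha\le1$.

Fix a reference point $z\in B$ with $F(z)\le2\alpha$. Whenever we use convexity, $z$ is a minimizer of $F$ on $B$. Define
$$D_i=\kappa_i+f_i(z),\qquad H_i=\nabla^2f_i(z),\qquad P_i=H_i+10D_i\Pi_i .$$
Note that $\sum_iD_i\le\kappa+2$. A Taylor polynomial of a nonnegative function can be negative, but replacing the Hessian by $P_i$ repairs this at every point of the ball.

**Lemma 3 (Nonnegative Quadratic Models).** *For each $x\in B$, the polynomial*
$$q_{i,x}(w)=f_i(x)+\nabla f_i(x)^Tw+\tfrac12w^TP_iw$$
*is nonnegative on $\mathbb R^d$. For $\|w\|\le4$,*
$$0\le q_{i,x}(w)-f_i(x+w)\le8D_i\|\Pi_iw\|^2 .$$

The example in Section 1.2.1 shows that curvature which is small relative to $\kappa_i$ need not make $F$ grow. We therefore keep only the large eigenvalues. Given $h\ge10$, let $V_i$ project onto the eigenvectors of $H_i$ with eigenvalue greater than $hD_i$. We call these directions *stiff* and set $Q_i=H_iV_i$.

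**Lemma 4 (Growth in Stiff Directions).** *Let $x\in B$ and $w=x-z$.*

*(a) In all cases, $\|w\|_{Q_i}^2\le12\big(f_i(x)+f_i(z)\big)+6(D_i/h)\|\Pi_iw\|^2$.*

*(b) If $k=1$, then $\|w\|_{Q_i}^2\le13\big(f_i(x)+f_i(z)\big)$.*

*(c) If $f_i$ is convex, then $\|w\|_{Q_i}^2\le3\big(f_i(x)-f_i(z)-\nabla f_i(z)^Tw\big)$.*

The directions that are not stiff contribute about $h\kappa$ to the total sensitivity. The error term in (a) contributes about $d\kappa/h$, which suggests $h\approx\sqrt d$. Parts (b) and (c) have no error term, so a constant $h$ suffices.

**Theorem 5 (Total Local Sensitivity).** *Every $k$-index sum has $\mathcal G=O(d+\kappa\sqrt d)$. If $k=1$ or the sum is convex, then $\mathcal G=O(d+\kappa)$.*

The proof, in Appendix A, gives explicit scores. If $k=1$ or the sum is convex, take $h=10$ and $\theta=1$. Otherwise take $h=10\sqrt d$ and $\theta=1+(\kappa+2)/h$. Set
$$M=I+\frac1\theta\sum_iQ_i,\qquad s_i=\frac{f_i(z)}\alpha+\big\|M^{-1/2}P_iM^{-1/2}\big\|. \tag{2}$$
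Then $\sigma_i\le92s_i$, and $\sum_is_i$ obeys the stated bounds. For $k=1$, the second term of $s_i$ is a ridge leverage score measured against the stiff losses only.

## 3 Sampling without the VC Dimension

We sample with probabilities proportional to
$$\tau_i=s_i+kD_i.$$
The term $kD_i$ pays for the nonquadratic part of loss $i$. The score $s_i$ is not multiplied by any dimension.

**Theorem 6 (Sample Size).** *Let $S_*=d+k\kappa$ if $k=1$ or the sum is convex, and let $S_*=d+(k+\sqrt d)\kappa$ otherwise. For $\epsilon\in(0,1/2)$, importance sampling with $p_i\propto\tau_i$ and*
$$m=\big\lceil KS_*\epsilon^{-2}\log^6(S_*/\epsilon)\big\rceil$$
*produces an $\epsilon$-coreset with probability at least $9/10$, where $K$ is an absolute constant.*

The proof, in Appendix B, covers the ball in two stages. The first locates each $\Pi_ix$ well enough to replace the sampled losses by the quadratics of Lemma 3. The second covers the values of those quadratics using the next lemma. It depends on operator norms, not traces, which is why $k$ and $\sqrt d$ add in Theorem 6.

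**Lemma 7 (Covering Quadratic Forms).** *Let $W_1,\dots,W_m$ be $N\times N$ matrices with $0\preceq W_j\preceq I$, and let $t\in(0,1]$. The set*
$$\Big\{\Big(\sqrt{\xi^TW_j\xi}\Big)_{j\le m}:\|\xi\|\le1\Big\}$$
*is covered by at most $\exp\big(Kt^{-2}\log(2N)\log(2m/t)\big)$ balls of radius $t$ in $\ell_\infty^m$.*

The probabilities use the reference point $z$. If $F(y)\le2\alpha$, the center itself can serve as $z$ for $k=1$ and for the general bound. The sharper convex bound for $k\ge2$ uses a minimizer, so it should be read as an existence result.

## 4 Lower Bounds via Curved Valleys

We now show that the error term in Lemma 4(a) reflects a real obstruction. All our examples have $y=0$, $r=1$, $\lambda=0$ and constant $\gamma$.

**Theorem 8 (The Factor $\sqrt d$ is Necessary).** *Fix $A\ge1$. There are $c,K>0$ such that, for $d\ge K$, $1\le\kappa_0\le d^A$ and $K\log d\le k\le d$, some $k$-index sum with $\kappa\le\kappa_0$ has the following properties for every $\epsilon\in(0,1/2)$.*

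1. *Its total local sensitivity is at least $c\kappa_0\sqrt d$.*
2. *Every $\epsilon$-coreset has size at least $c\kappa_0\sqrt d$.*
3. *Importance sampling with any probabilities needs at least $c\kappa_0\sqrt d/\epsilon^2$ samples to succeed with probability above $1/2$.*

To see the idea, take unit vectors $a_1,\dots,a_n$ with pairwise inner products $O(1/\sqrt d)$. At $x=a_i$, the loss $(a_i^Tx)^2$ equals one. When $n\gg d$, it is typically outweighed by the many small losses $(a_j^Tx)^2$. We cancel those exactly by moving the zero set of each loss a distance $O(1/\sqrt d)$. Every loss then has constant sensitivity, while its third derivative is only $O(1/\sqrt d)$.

Since $A$ is arbitrary, no bound $\mathcal G\le d^{O(1)}+o(\sqrt d)\,\kappa$ can hold in general. In the example, the derivatives of each fixed order $j\ge3$ are $O(1/\sqrt d)$ on all of $\mathbb R^d$. The same obstruction therefore applies if $\kappa$ is replaced by the remainder bound of a Taylor model of any fixed higher degree.

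Almost all of the effect already occurs for least squares with a linear term and one nonlinear unit.

**Theorem 9 (Two Linear Forms Suffice).** *Fix $A\ge1$ and $\delta\in(0,1/2)$. There are $c,K>0$ and a smooth compactly supported $\varphi:\mathbb R\to\mathbb R$ with the following property. For $d\ge K$ and $1\le\kappa_0\le d^A$, some sum of losses*
$$f_i(x)=\big(a_i^Tx-\varphi(b_i^Tx)\big)^2$$
*has $\kappa\le\kappa_0$ and satisfies the three conclusions of Theorem 8 with $d^{1/2-\delta}$ in place of $\sqrt d$.*

Both theorems are proved in Appendix C.

## 5 Lower Bounds for Convex Losses

Convex examples account for the remaining terms.

**Theorem 10.** *Fix $A\ge1$. There are $c,K>0$ such that the following holds whenever $d\ge K$, $0\le\kappa_0\le d^A$ and $d^{-1/2}\le\epsilon\le1/20$. Each bound below is attained by some convex sum with $\kappa\le\kappa_0$.*

1. *For $k=1$, the total local sensitivity is at least $c(d+\kappa_0)$.*
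2. *For $k=1$, every $\epsilon$-coreset has size at least $c(d+\kappa_0)/\epsilon^2$.*
3. *For $K\log d\le k\le d$, every $\epsilon$-coreset has size at least $c(d+k\kappa_0)/\epsilon^2$.*

The proof is in Appendix D. For $k<K\log d$, part 2 is within a logarithmic factor of $(d+k\kappa_0)/\epsilon^2$. Together with Theorem 8, this gives every lower bound in the table.

These proofs use $\gamma$ only to bound $\kappa$ and to bound $F$ from above. We may thus set $\lambda=\gamma/2$ and then shrink $\gamma$ to an arbitrarily small positive constant, at most doubling the bound on $\kappa$. The lower bounds therefore also hold in the proximal regime $\beta=\lambda r^2$.

## 6 Conclusion

For linear predictors, the total $d+\kappa$ suggested by Raj, Musco and Mackey is correct without any one-sided assumption. In the range of Theorem 10 it also determines the optimal coreset size, up to logarithms. The same sensitivity bound extends to all convex sums, although their coresets pay for the number of linear forms. Without convexity, the sensitivity bound fails with just two forms.

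Some questions remain. For constant $k\ge2$, we locate the coefficient of $\kappa$ only between $d^{1/2-\delta}$ and $\sqrt d$. The factor $\epsilon^{-2}$ on the term $\kappa\sqrt d$ is proved necessary only for independent sampling, and other coresets may do better. We also do not determine the optimal sizes for $\epsilon<d^{-1/2}$ or for superpolynomial $\kappa$.

## References

- S. Aaronson. Limitations of quantum advice and one-way communication. *Theory of Computing*, 2005.
- S. Aaronson, X. Chen, E. Hazan, S. Kale and A. Nayak. Online learning of quantum states. *NeurIPS*, 2018.
- M. Alishahi, A. Munteanu, S. Omlor and J. M. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.
- N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 1986.
- J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.
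- R. DeVore. Deterministic constructions of compressed sensing matrices. *Journal of Complexity*, 2007.
- G. Dexter, P. Drineas and R. Khanna. The space complexity of approximating logistic loss. arXiv:2412.02639, 2024.
- C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *PNAS*, 1978.
- D. Feldman and M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
- A. Jambulapati, J. R. Lee, Y. P. Liu and A. Sidford. Sparsifying generalized linear models. *STOC*, 2024.
- Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.
- M. Langberg and L. Schulman. Universal $\epsilon$-approximators for integrals. *SODA*, 2010.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
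- G. Lindblad. Completely positive maps and entropy inequalities. *Communications in Mathematical Physics*, 1975.
- A. Raj, C. Musco and L. Mackey. Importance sampling via local sensitivity. *AISTATS*, 2020. arXiv:1911.01575.
- N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

# Appendix

## A Local Sensitivity via Stiff Directions

We drop the index $i$ in the first two proofs. If $D=0$, then $f(x)=\frac12\|x-z\|_H^2$ on $B(5,0)$ with $P=Q=H\succeq0$, and both lemmas are immediate. So assume $D>0$. The gradients and Hessians of $f$ are supported on the range of $\Pi$, and inverses are taken on that subspace.

**Proof of Lemma 3.** Replacing $w$ by $\Pi w$, we may work in the range of $\Pi$. For a unit vector $u$,
$$0\le f(z+u)+f(z-u)\le2f(z)+u^THu+C/3 .$$
Hence $H\succeq-2D\,I$. It follows that $P\succeq8D\,I$ and $\|P^{-1}H\|\le1$.

If $x\in B$ and $\|w\|\le4$, the Hessian along $[x,x+w]$ is within $6C\le6D$ of $H$. Thus $f(x+w)$ is within $3D\|w\|^2$ of $f(x)+\nabla f(x)^Tw+\frac12w^THw$. This proves the two-sided estimate. In particular, $q_x(w)\ge0$ for $\|w\|\le4$.

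It remains to show that the minimizer $w_x=-P^{-1}\nabla f(x)$ of $q_x$ has norm at most $4$. Suppose $\|w_z\|\ge1$, and choose $t\in(0,1]$ with $\|tw_z\|=1$. Then
$$q_z(tw_z)=f(z)-(t-t^2/2)\|w_z\|_P^2\le f(z)-\tfrac12\|tw_z\|_P^2\le D-4D<0,$$
a contradiction. So $\|w_z\|<1$. For $x\in B$ we have
$$\nabla f(x)=\nabla f(z)+H(x-z)+e,\qquad \|e\|\le\tfrac C2\|\Pi(x-z)\|^2\le D\|\Pi(x-z)\|. \tag{3}$$
Therefore $\|w_x\|\le1+2+1/4<4$. ∎

The inequality $q_x(w_x)\ge0$ says that
$$\|\nabla f(x)\|_{P^{-1}}^2\le2f(x)\qquad(x\in B). \tag{4}$$
Also, for $x\in B$ and $w=x-z$,
$$f(x)\le q_z(w)\le q_z(w)+q_z(-w)=2f(z)+\|w\|_P^2. \tag{5}$$

**Proof of Lemma 4.** The projection $V$ commutes with $P$, and $hD\,I\preceq P\preceq2H$ on its range. Apply $V$ to (3) and use (4):
$$\tfrac1{\sqrt2}\|w\|_Q\le\|VHw\|_{P^{-1}}\le\sqrt{2f(x)}+\sqrt{2f(z)}+\sqrt{D/h}\,\|\Pi w\| .$$
Squaring gives (a).

If $k=1$, then either $Q=0$ or $V=\Pi$. In the second case $D\|\Pi w\|^2\le\|w\|_Q^2/h$. The last term of (a) is then at most $0.06\|w\|_Q^2$, and (b) follows.

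For (c), let $b(u)=f(z+u)-f(z)-\nabla f(z)^Tu$ and $v=Vw$. Taylor's theorem gives
$$b(v)\ge\tfrac12\|w\|_Q^2-\tfrac C6\|v\|^3,\qquad\|\nabla b(v)-Hv\|\le\tfrac C2\|v\|^2 .$$
Moreover $(Hv)^T(w-v)=0$, and both $\|v\|$ and $\|w-v\|$ are at most $2$. By convexity,
$$b(w)\ge b(v)+\nabla b(v)^T(w-v)\ge\tfrac12\|w\|_Q^2-\tfrac43C\|v\|^2\ge\Big(\tfrac12-\tfrac4{3h}\Big)\|w\|_Q^2\ge\tfrac13\|w\|_Q^2. \qquad∎$$

**Proof of Theorem 5.** Let $x\in B$, $w=x-z$ and $Q=\sum_iQ_i$. We first note that $\|w\|^2\le6F(x)$. This is clear if $\alpha=1$. Otherwise $\lambda=1$, and $\|w\|^2\le2\|x\|^2+2\|z\|^2\le2F(x)+2F(z)\le 6F(x)$.

Now sum Lemma 4 over $i$. Part (a) gives $\|w\|_Q^2\le36\big(1+(\kappa+2)/h\big)F(x)$, and part (b) gives $\|w\|_Q^2\le39F(x)$.

In the convex case, put $R=F-\sum_if_i$. Since $R$ is convex and $z$ is optimal,
$$\sum_i\nabla f_i(z)^Tw+R(x)-R(z)\ge0.$$
Part (c) then gives $\|w\|_Q^2\le3(F(x)-F(z))$.

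In each case, (2) and (5) yield
$$\|x-z\|_M^2\le45F(x),\qquad f_i(x)\le2s_i\big(\alpha+\|x-z\|_M^2\big). \tag{6}$$
Hence $\sigma_i\le92s_i$. Finally, $P_i\preceq2Q_i+2hD_iI$ and $M\succeq I$, so
$$\sum_is_i\le2+2\operatorname{tr}(QM^{-1})+2h\sum_iD_i\le2+2\theta d+2h(\kappa+2).$$
Substituting the values of $h$ and $\theta$ finishes the proof. ∎

## B Sampling without the VC Dimension

**Proof of Lemma 7.** Append a coordinate, on which every $W_j$ vanishes, so that $\|\xi\|=1$. A *state* is a positive semidefinite matrix $X$ of trace one. Its entropy $\operatorname{Ent}(X)=-\operatorname{tr}X\log X$ is strictly concave and lies in $[0,\log(N+1)]$. Write $g_j(X)=\sqrt{\operatorname{tr}W_jX}$.

The relative entropy $\mathrm{KL}(X\|Y)=\operatorname{tr}X(\log X-\log Y)$ is at least that of the two-outcome distributions obtained from the measurement $(W_j,I-W_j)$ [Lindblad, 1975]. For distributions, $\mathrm{KL}(p\|p')\ge\sum_a(\sqrt{p_a}-\sqrt{p'_a})^2$. Therefore
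$$\mathrm{KL}(X\|Y)\ge\big(g_j(X)-g_j(Y)\big)^2 .$$

Cover $[0,1]$ by $\lceil2/t\rceil$ closed intervals of length at most $t/2$. We build a list of constraints $g_j(X)\in J$, where $J$ is one of these intervals. Each constraint is convex and will be satisfied by $\xi\xi^T$. Let $X_l$ be the state of maximum entropy that satisfies the first $l$ constraints.

If $|g_j(X_l)-g_j(\xi\xi^T)|\le t$ for all $j$, stop. Otherwise add a violating index $j$, together with an interval containing $g_j(\xi\xi^T)$. Then $|g_j(X_{l+1})-g_j(X_l)|\ge t/2$. The midpoint $Y$ of $X_l$ and $X_{l+1}$ satisfies the first $l$ constraints, so
$$\begin{aligned}\operatorname{Ent}(X_l)-\operatorname{Ent}(X_{l+1})&\ge2\operatorname{Ent}(Y)-\operatorname{Ent}(X_l)-\operatorname{Ent}(X_{l+1})\\&=\mathrm{KL}(X_l\|Y)+\mathrm{KL}(X_{l+1}\|Y)\ge t^2/8 .\end{aligned}$$

The list thus has at most $8t^{-2}\log(N+1)$ entries, each with at most $m\lceil2/t\rceil$ possible values. It determines the final vector $(g_j(X_l))_j$, and these vectors are the centers of the cover. ∎

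We also use symmetrization, Dudley's entropy bound and the dual Sudakov inequality [Ledoux and Talagrand, 1991]. The last states that, for any seminorm $|\cdot|$, the Euclidean unit ball is covered by $\exp\big(K(\mathbb E|g|)^2/t^2\big)$ balls of $|\cdot|$-radius $t$, where $g$ is a standard Gaussian vector.

**Proof of Theorem 6.** By (6), losses with $\tau_i=0$ vanish on $B$, and we discard them. Let $S=\sum_i\tau_i=O(S_*)$, and let $i_1,\dots,i_m$ be the sample. Define
$$\operatorname{err}(x)=\sum_i(\omega_i-1)f_i(x),\qquad\Phi(x)=\alpha+\|x-z\|_M^2+\sum_if_i(x).$$
On $B$ we have $\alpha\le\Phi\le47F$ and $f_i\le2\tau_i\Phi$. Also $\Phi(z)\le3\alpha$.

For a nonempty level set $B_\rho=\{x\in B:\Phi(x)\le\rho\}$, put
$$u_j(x)=\sqrt{\frac{f_{i_j}(x)}{\tau_{i_j}\rho}}\in[0,\sqrt2],\qquad U=\{u(x):x\in B_\rho\}\cup\{0\}\subset\mathbb R^m .$$

*Step 1: covering one level.* We claim that, for every sample and every $t\in(0,1]$, the covering number of $U$ satisfies
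$$\log\mathcal N(U,\ell_\infty,t)\le Kt^{-2}\log(2d)\log(2m/t). \tag{7}$$

Let $|w|=\max_j\|\Pi_{i_j}w\|/\sqrt k$. Gaussian concentration gives $\mathbb E|g|\le1+\sqrt{2\log m}$. Since $M\succeq I$, the set $B_\rho$ lies within Euclidean distance $\sqrt\rho$ of $z$. By dual Sudakov, it splits into $\exp(Kt^{-2}\log(2m))$ cells of $|\cdot|$-diameter at most $t\sqrt\rho$.

Fix a point $\tilde x$ in a cell, let $x=\tilde x+w$ lie in the same cell, and write $i=i_j$. By Lemma 3,
$$0\le q_{i,\tilde x}(w)-f_i(x)\le8D_ikt^2\rho\le8t^2\tau_i\rho .$$
So $u_j(x)$ is within $3t$ of $\sqrt{q_{i,\tilde x}(w)/(\tau_i\rho)}$.

The nonnegative polynomial $q_{i,\tilde x}$ is a positive semidefinite form in $(1,w)$. Its matrix is at most twice its block diagonal, that is, at most
$$\operatorname{diag}\big(2f_i(\tilde x),P_i\big)\preceq\tau_i\operatorname{diag}(4\rho,M).$$
Let $\xi=(1,M^{1/2}w/\sqrt\rho)/\sqrt5$, which has norm at most one. Then $q_{i,\tilde x}(w)/(\tau_i\rho)=20\,\xi^TW_j\xi$ for a matrix $0\preceq W_j\preceq I$ that does not depend on $w$. Lemma 7 therefore covers the image of each cell at radius $(3+\sqrt{20})t$. Rescaling $t$ gives (7).

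*Step 2: the error on one level.* Let
$$Z=\sup_{B_\rho}|\operatorname{err}|/\rho,\qquad R=\sup_{u\in U}\|u\|_2,\qquad \ell=\log(2md).$$
The sampled sum at $x$ equals $(S\rho/m)\|u(x)\|_2^2$, so $R^2\le(m/S)(1+Z)$.

Condition on the sample. For independent signs $\zeta_j$, the process $\sum_j\zeta_ju_j^2$ on $U$ is subgaussian for the metric $2R\|u-u'\|_\infty$. Passing to a $(1/m)$-net of $U$ changes its supremum by at most $3$. Dudley's bound on this net and (7) give
$$\mathbb E_\zeta\sup_{u\in U}\Big|\sum_j\zeta_ju_j^2\Big|\le3+KR\ell^2 .$$
By symmetrization and Jensen's inequality,
$$\mathbb EZ\le6S/m+K\ell^2\sqrt{S/m}\,\sqrt{1+\mathbb EZ}.$$
Our choice of $m$ has $\ell^2\sqrt{S/m}\le1$. Hence
$$\mathbb EZ\le K\ell^2\sqrt{S/m}. \tag{8}$$

*Step 3: all levels.* Set $\delta=\epsilon/200$ and $\Lambda=(9(S+1)/\delta)^2$. The set $\mathcal I=[\alpha,\Lambda\alpha]\cup[1/\Lambda,\Lambda]$ is covered by $O(\log\Lambda)$ dyadic levels. Sum (8) over these levels and apply Markov's inequality. For our choice of $m$, with probability at least $9/10$,
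$$|\operatorname{err}(x)|\le\delta\Phi(x)\qquad\text{whenever }\Phi(x)\in\mathcal I. \tag{9}$$

Call $x\in B$ *regular* if $\Lambda\alpha\le\Phi(x)\le1/\Lambda$ or $\Phi(x)\ge\Lambda$. For regular $x$ and $w=x-z$, we have $\alpha\le\Phi/\Lambda$ and $\|w\|^3\le\min(8,\Phi^{3/2})\le8\Phi/\sqrt\Lambda$. Taylor's theorem at $z$ and (4) give
$$\big|f_i(x)-\tfrac12w^TH_iw\big|\le\tau_i\big(\alpha+\sqrt{2\alpha\Phi}+\|w\|^3/6\big)\le4\tau_i\Phi(x)/\sqrt\Lambda .$$

Both $\sum_i\tau_i$ and $\sum_i\omega_i\tau_i$ equal $S$. So at regular points, $\operatorname{err}(x)$ and $\Phi(x)$ are within $\delta\Phi(x)$ of the respective quadratic forms
$$E_2(w)=\tfrac12\sum_i(\omega_i-1)w^TH_iw,\qquad\Phi_2(w)=\|w\|_M^2+\tfrac12\sum_iw^TH_iw .$$

Any $x$ not covered by (9) is regular. By continuity, the segment $[z,x]$ contains a point $x'$ with $\Phi(x')=\Lambda\alpha$ if $\Phi(x)<1/\Lambda$, or with $\Phi(x')=\Lambda$ if $\Phi(x)>\Lambda$. This point is regular and satisfies (9). The ratio $E_2/\Phi_2$ is constant along rays, so
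$$\frac{|\operatorname{err}(x)|}{\Phi(x)}\le\delta+(1+\delta)\frac{2\delta}{1-\delta}\le4\delta .$$
Thus $|\operatorname{err}|\le188\,\delta F\le\epsilon F$ on $B$. ∎

## C Lower Bounds via Curved Valleys

In this appendix and the next, constants may depend on $A$ and, for Theorem 9, on $\delta$. Unused coordinates are set to zero.

**Fact 11 [DeVore, 2007].** *For fixed $b\ge1$ and large $N$, there are at least $N^b$ unit vectors in $\mathbb R^N$ with pairwise inner products in $[0,K_b/\sqrt N]$.*

Indeed, take a prime $q\in[\sqrt N/2,\sqrt N]$ and the normalized indicators of the graphs of polynomials of degree at most $\lceil3b\rceil$ over $\mathbb F_q$. Two such graphs share at most $\lceil3b\rceil$ of their $q$ points.

**Lemma 12 (Isolated Losses).** *Suppose $\lambda=0$, $\gamma>0$ is constant and $n\ge2$. Suppose also that there are $x_1,\dots,x_n\in B$ with $f_i(x_i)=\gamma$ and $f_i(x_j)=0$ for $j\ne i$. Then $\mathcal G\ge n/2$. For $\epsilon<1/2$, every $\epsilon$-coreset has size $n$, and importance sampling with $m\le cn/\epsilon^2$ succeeds with probability at most $1/2$.*

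**Proof.** Since $F(x_i)=2\gamma$, we have $\sigma_i\ge1/2$, and every coreset has $|\omega_i-1|\le2\epsilon<1$ for all $i$.

For the last claim, choose $i$ with $p_i\le1/n\le1/2$. We may assume $p_i>0$. The number $X$ of draws of $i$ is binomial with mean $\nu=mp_i\le c/\epsilon^2$. Success requires $|X-\nu|\le2\epsilon\nu$.

If $4\epsilon\nu<1$, this allows at most one value of $X$, and that value is positive. Its probability is at most $1/2$, because
$$\Pr[X\text{ odd}]=\tfrac12\big(1-(1-2p_i)^m\big),\qquad\Pr[X\text{ even},\,X>0]=\tfrac12\big(1+(1-2p_i)^m\big)-(1-p_i)^m$$
are both at most $1/2$.

Otherwise at most $8\epsilon\nu$ values are allowed. Each has probability at most $K/\sqrt\nu$, by the standard bound on binomial point masses. Their total is at most $8K\sqrt c$, which is at most $1/2$ for small $c$. ∎

**Proof of Theorem 8.** Let $2\le n\le d^{A+1}$, with $n$ to be fixed below. By Fact 11, choose unit vectors $a_1,\dots,a_n\in\mathbb R^{\lfloor d/2\rfloor}$ with pairwise inner products in $[0,\mu]$, where $\mu=K/\sqrt d\le 1$.

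Let $k'=\lceil\log_2n\rceil$. A volume argument gives points $c_1,\dots,c_n\in\mathbb R^{k'}$ of norm at most $1/2$ with pairwise distances at least $1/4$.

Fix a smooth $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=1$ that vanishes on $[1/100,\infty)$. Fix also a smooth compactly supported $\chi$ that equals $1$ on $[-1,1]$. For $x=(u,v)\in\mathbb R^{\lfloor d/2\rfloor}\times\mathbb R^{k'}$, define
$$\phi_i(v)=\sum_{j\ne i}(a_i^Ta_j)\,\psi\big(\|v-c_j\|^2\big),\qquad f_i(u,v)=\big(t-\chi(t)\phi_i(v)\big)^2,\quad t=2a_i^Tu .$$
Each $f_i$ is nonnegative and depends on $k'+1\le K\log d$ linear forms. At $x_j=(a_j/2,c_j)\in B$, it equals $1$ if $j=i$ and $0$ otherwise.

The bumps in $\phi_i$ have disjoint supports. So each derivative of $\phi_i$ of fixed order has operator norm $O(\mu)$, with a constant independent of the dimension. Expanding the square,
$$f_i=t^2-2t\chi(t)\phi_i(v)+\chi(t)^2\phi_i(v)^2 .$$
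The first term is quadratic. Hence, for each $j\ge3$, the $j$th derivative of $f_i$ has norm at most $K_j\mu$ everywhere.

Take $\gamma=1$, so that $\kappa\le nK_3\mu$, and set $n=\lfloor\kappa_0/(K_3\mu)\rfloor$. For large $d$ this value is admissible and is at least $c\kappa_0\sqrt d$. Lemma 12 completes the proof. ∎

**Proof of Theorem 9.** Fix an integer $\ell\ge\max(4,3/(2\delta))$. Let $\varphi$ be smooth, supported in $[-2,2]$, and equal to $t^\ell$ on $[-1,1]$.

Set $N=\lfloor(d/2)^{1/\ell}\rfloor$. For any $n\le d^{A+1}$, Fact 11 gives unit vectors $v_1,\dots,v_n\in\mathbb R^N$ with pairwise inner products in $[0,\mu]$, where $\mu=K/\sqrt N<1/2$. In dimension $N^\ell+N\le d$, put
$$a_i=(2\mu^{-\ell}v_i^{\otimes\ell},\,0),\qquad b_i=(0,\,2\mu^{-1}v_i),\qquad x_j=\tfrac12(v_j^{\otimes\ell},\,v_j)\in B .$$

With $t=v_i^Tv_j/\mu$, we have $f_i(x_j)=(t^\ell-\varphi(t))^2$. This is zero for $j\ne i$, since then $t\in[0,1]$. It equals $\mu^{-2\ell}$ for $j=i$, since then $t>2$. Take $\gamma=\mu^{-2\ell}$.

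On $B(5,0)$ we have $|a_i^Tx|\le5\|a_i\|$, so expanding the square gives
$$C_i\le K\big(\|a_i\|\|b_i\|^3+\|a_i\|\|b_i\|^2+\|b_i\|^3\big)\le K\mu^{-\ell-3}.$$
Thus $\kappa_i\le K\mu^{\ell-3}\le K'd^{-1/2+\delta}$. Choose $n=\lfloor\kappa_0d^{1/2-\delta}/K'\rfloor$ and apply Lemma 12. ∎

## D Lower Bounds for Convex Losses

**Proof of Theorem 10.** It suffices to attain each summand in each bound by a separate example. If $\kappa_0$ is at most a constant, the $d$ term dominates, so we assume $\kappa_0$ is large when treating the other terms.

Let $L=\lfloor1/(400\epsilon^2)\rfloor$. Then $1\le L\le d/400$ and $\epsilon\sqrt L\le1/20$. As before, $\operatorname{err}=\sum_i(\omega_i-1)f_i$.

*The $d$ terms.* The losses $f_i=x_i^2$ with $\gamma=1$ have $\kappa=0$ and $\mathcal G\ge d/2$.

For coresets we use a standard graph argument. Take an $L$-regular bipartite graph on $d'=2\lfloor d/2\rfloor$ vertices, with a loss $(x_a+x_b)^2$ for each edge $ab$, and set $\gamma=L$. Then $\kappa=0$ and $F\le3L$ on $B$.

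Suppose at least half of the $d'L/2$ edges have weight zero. The off-diagonal entries of the quadratic form $\operatorname{err}$ then have squared sum at least $d'L/2$. Its operator norm is therefore at least $\sqrt{L/2}>3\epsilon L$, so the weights are not a coreset.

*The $\kappa_0$ terms.* By Fact 11, choose $J=\lfloor c\kappa_0\rfloor$ unit vectors $b_j\in\mathbb R^{\lfloor d/2\rfloor}$ with pairwise inner products at most $1/2$. For $x=(u,v)$ with $v\in\mathbb R^L$, define
$$f_{j,l}(u,v)=(4b_j^Tu+v_l-2)_+^3\qquad(j\le J,\ l\le L),\qquad\gamma=L .$$
These are convex one-index losses with $C_{j,l}\le6\cdot17^{3/2}$. Hence $\kappa\le421J\le\kappa_0$ for small $c$.

If $u=\frac34b_j$ and $\|v\|\le\frac12$, then $x\in B$ and $f_{j,l}=(1+v_l)^3$. All other losses vanish there, and $F\le5L$. Taking $L=1$ and $v=0$ in this construction gives $\mathcal G\ge J/2$.

For our general $L$, suppose fewer than $JL/2$ weights are nonzero. For some $j$, the set $O=\{l:\omega_{j,l}=0\}$ has at least $L/2$ elements. Keep $u=\frac34b_j$ and move $v$ from $0$ to $\mathbf 1_O/(2\sqrt L)$. Only the omitted losses change, so $\operatorname{err}$ changes by at least $3|O|/(2\sqrt L)\ge\frac34\sqrt L$. A coreset permits a change of at most $10\epsilon L\le\frac12\sqrt L$.

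*The $k\kappa_0$ term.* We may assume $k\le d/2$, at the cost of a constant factor. Let $\mathcal S$ be a four-wise independent family of $O(L^2)$ sign vectors in $\{\pm1\}^L$ [Alon et al., 1986]. Comparing second and fourth moments gives
$$\mathbb E_{\eta\in\mathcal S}|\eta^Te|\ge\|e\|/\sqrt3\qquad(e\in\mathbb R^L). \tag{10}$$

A random choice of signs gives $\exp(\Omega(k))$ unit vectors in $\mathbb R^{k-1}$ with pairwise inner products at most $1/800$. Let $T=\lfloor ck\rfloor$. Since $k\ge K\log d$, we can assign a distinct such vector $c_{\eta,s}$ to each pair $(\eta,s)\in\mathcal S\times\{\pm1\}^T$.

Keep the vectors $b_j$. For $j\le J$, $g\le T$ and $l\le L$, define the convex $k$-index losses
$$f_{j,g,l}(u,v)=64\sum_{(\eta,s):\ s_g\eta_l=1}\Big(b_j^Tu+20\,c_{\eta,s}^Tv-\tfrac{41}4\Big)_+^3,\qquad\gamma=TL .$$

At a point of $B(5,0)$, a term can be positive only if $c_{\eta,s}^Tv>1/4$. If $N$ terms are positive, summing their vectors gives
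$$N/4\le5\sqrt{N+N^2/800},$$
so $N\le800$. Each Hessian is therefore $O(1)$-Lipschitz on $B(5,0)$, and $\kappa=O(J)\le\kappa_0$ for small $c$.

At $x_{j,\eta,s}=\frac12(b_j,c_{\eta,s})\in B$ we have $f_{j,g,l}=(1+s_g\eta_l)/2$. Losses with a different first index vanish there, so $F\le2TL$.

Suppose fewer than $JTL/4$ weights are nonzero. Then for some $j$, at least $T/2$ of the vectors $e_g=(\omega_{j,g,l}-1)_{l\le L}$ have squared norm at least $L/2$. By (10), some $\eta\in\mathcal S$ has $\sum_g|\eta^Te_g|\ge(T/2)\sqrt{L/6}$. Choosing $s_g$ to be the sign of $\eta^Te_g$ gives
$$\operatorname{err}(x_{j,\eta,s})-\operatorname{err}(x_{j,\eta,-s})=\sum_g|\eta^Te_g|\ge\frac{T\sqrt L}{\sqrt{24}}>\frac{T\sqrt L}5\ge4\epsilon TL .$$
So these weights are not an $\epsilon$-coreset. Every $\epsilon$-coreset therefore has size at least $JTL/4=\Omega(k\kappa_0/\epsilon^2)$. ∎
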